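# No Spurious Local Minima in Randomly Sampled ℓ₁ Matrix Completion with Enough Weight Decay and Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust low-rank learning often fits a factorization $XX^\top$ under the $\ell_1$-loss with weight decay. The objective is nonconvex and nonsmooth, and existing majorization-minimization (MM) solvers are only known to reach critical points. In this paper, we show that the robust loss is itself a source of global optimality: its bounded slope caps the rank of every critical point. Suppose that the entries of an $n\times n$ matrix are sampled with probability $d/n$, where $d\ge\log n$, and that the weight decay is $\lambda\gtrsim\sqrt d$. With high probability, and for all observed values, every local minimizer with at least $8d^2/\lambda^2$ columns solves the underlying semidefinite program (SDP). This order is tight for $\lambda\lesssim d$. At this width, relaxed MM with exact subproblem solves converges to a global solution for almost all observations, step sizes and initializations.

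For a jointly $\mu$-incoherent positive semidefinite matrix of rank $r_*$ with $\mu r_*\le n^{2/3}$, a suitable $\lambda$ then makes every local minimizer exact, using $O(\mu r_*n\log n)$ samples and $O(\mu r_*)$ columns. This holds for any condition number, and for any fixed fraction below $1/2$ of randomly located outliers with arbitrary values. For a concave loss whose slope falls from $1$ to $\eta$, the sharp outlier fraction is $\eta/(1+\eta)$.

## 1 Introduction

Matrix completion and kernel learning both ask for a positive semidefinite (PSD) matrix that agrees with linear observations, some of which may be corrupted. Yao, Yang, Hu and Kwok [1] model such tasks by the robust SDP
$$\min_{Z\succeq0}\;G(Z)\equiv\sum_{\tau=1}^m\phi\big(|\mathrm{tr}(Q_\tau Z)-t_\tau|\big)+\mathrm{tr}(AZ)+\lambda\,\mathrm{tr}(Z).\tag{1}$$
Here, the $Q_\tau$ are symmetric $n\times n$ matrices, the $t_\tau$ are the observations, and $\lambda>0$. We take $A\succeq0$ throughout. The function $\phi$ is either the identity, which gives the $\ell_1$-loss, or a concave function. For efficiency, they solve the factorized problem
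$$\min_{X\in\mathbb R^{n\times r}}\;R(X)\equiv G(XX^\top),\tag{2}$$
in which the last term of (1) becomes the weight decay $\lambda\|X\|_F^2$. We call $r$ the *width*.

Their MM algorithm, SDP-RL, is guaranteed to have critical limit points. Their experiments suggest much more, since a few columns give accurate solutions from every initialization tried. This leads to the question studied here. When does a local solution of (2), at a small width, solve (1) and recover the clean matrix?

Existing theory does not answer it. General guarantees for factorized SDPs need about $\sqrt{2m}$ columns and a generic cost [2], [3]. Landscape results for matrix completion use the square loss and an additional penalty on the row norms [4]–[6]. For the entrywise $\ell_1$-loss, the global results that we know concern rank one [7]–[9]. Without weight decay, extra columns even turn the true solution into a saddle point when outliers are present [10], [11].

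Our starting point is that a robust loss has multipliers in $[-1,1]$, whatever the data. At a critical point, each independent column of $X$ must be balanced against the weight decay by these multipliers. Bounded multipliers can balance only a bounded number of columns. The remaining columns are therefore free, and they provide a descent path to the SDP solution. Our contributions are as follows.

- For randomly sampled entries and $\lambda\gtrsim\sqrt d$, the $\ell_1$ problem has no spurious local minima at width $8d^2/\lambda^2$, simultaneously for all observed values. This order cannot be improved (Theorems 1 and 2).
- At this width, SDP-RL with exact subproblem solves and a relaxed step converges to a global solution for almost all observations, steps and initializations (Theorem 3). A warm start extends this to all observations (Corollary 1).
- Under joint incoherence, random outlier locations and a suitable $\lambda$, every local minimizer recovers the clean matrix up to the noise level. Both the sample size and the width are linear in the rank for bounded incoherence, and neither depends on the condition number. The result covers concave losses, with a sharp outlier threshold (Theorem 4).

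All proofs are in the Appendix.

**Notations.** For a matrix $\Delta$, the spectral, Frobenius and nuclear norms are $\|\Delta\|$, $\|\Delta\|_F$ and $\|\Delta\|_*$. The norms $\|\Delta\|_1$ and $\|\Delta\|_\infty$ are entrywise, and $\|\Delta\|_{1,\Omega}=\sum_{(i,j)\in\Omega}|\Delta_{ij}|$. All projectors are orthogonal. We write
$$C=A+\lambda I,\qquad \mathcal A(Z)=\big(\mathrm{tr}(Q_\tau Z)\big)_{\tau\le m},\qquad u(X)=\mathcal A(XX^\top)-t,\qquad S(y)=C+\sum_\tau y_\tau Q_\tau .$$
The symbols $c_0,c_1,\dots$ denote positive absolute constants, and $n\ge2$.

## 2 Related Works

### 2.1 Factorized SDP

The factorization $Z=XX^\top$ is due to Burer and Monteiro [12]. For smooth convex objectives, a rank-deficient local minimizer is global [12]–[14]. Our use of free columns follows this idea. The difficulty is to guarantee rank deficiency. This is usually done by taking $r(r+1)/2>m$ and a generic cost [2], [3]. That width is essentially necessary for general SDPs [15], and special costs have spurious minima even at $r=n/2$ [16].

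Bounding the rank of a convex estimator through the size of its dual variable also has precedents, such as the square-root estimator of Gaïffas and Klopp [17]. We prove such a bound for all critical points of (2), using the spread of the observation pattern.

### 2.2 Matrix Completion and Robust Matrix Factorization

Convex programs recover an incoherent matrix from a small constant fraction of randomly located outliers [18]–[20]. Li [19] needs $O(\mu r_*n\log^2n)$ samples. Nonconvex methods with a designed initialization recently reached nearly optimal sample sizes without outliers [21]. McRae and Zhang [22] give sharp landscape results with weight decay under the restricted isometry property, which entry sampling does not satisfy.

Table 1 lists the closest landscape results. The square-loss result needs no extra columns and only the weaker incoherence parameter $\mu_0$, so it is not a special case of ours.

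**Table 1.** Landscape guarantees for a matrix of rank $r_*$ and condition number $\chi$. The parameters $\mu_0,\mu_1$ are defined in Assumption 2. Constants are omitted.

| | objective | samples | width | outliers | guarantee |
|---|---|---|---|---|---|
| [6] | square loss, row-norm penalty | $n(\mu_0r_*\chi\log n+\mu_0^2r_*^2\chi^2)$ | $r_*$ | none | global |
| [7] | $\ell_1$, nonnegative factor | partial | $1$ | sparse | global, $r_*=1$ |
| [11] | $\ell_1$ | all entries | $r_*$ | random locations | local |
| Theorem 4 | $\ell_1$, weight decay | $nr_*(\mu_0\log n+\mu_1)$ | $\mu_1r_*$ or more | random locations, fixed fraction $<1/2$ | global |

### 2.3 Majorization-Minimization (MM)

Let $B=C+\sum_\tau(Q_\tau^2)^{1/2}$. For the $\ell_1$-loss, SDP-RL minimizes the convex surrogate
$$H(V;X)=\sum_\tau\big|u_\tau(X)+2\,\mathrm{tr}(V^\top Q_\tau X)\big|+\mathrm{tr}(X^\top CX)+2\,\mathrm{tr}(V^\top CX)+\mathrm{tr}(V^\top BV).\tag{3}$$
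It satisfies $R(X+V)\le H(V;X)$ and $H(0;X)=R(X)$ [1].

This is a prox-linear method. Davis and Drusvyatskiy [23] show that such methods locally escape saddle points that lie on an active manifold, and they leave the global statement open for the prox-linear update. We prove global escape for the surrogate (3) without assuming an active manifold. We borrow the relaxed step from [23], the value-function analysis from [24], and the use of generic step sizes from work on gradient descent such as [25].

## 3 Global Optimality with the ℓ₁-Loss

In this section, $\phi(a)=a$.

### 3.1 A Ceiling on the Rank

**Definition 3.1.** The *rank ceiling* $K$ is the largest rank of a projector $\Pi$ with $\|\mathcal A(\Pi)\|_1\ge\mathrm{tr}(C\Pi)$.

The zero projector qualifies, so $K$ is well defined. It depends on neither the observations $t$ nor the width $r$.

**Lemma 1.** *For every $y\in[-1,1]^m$, the matrix $S(y)$ has at most $K$ nonpositive eigenvalues. In particular, $S(y)X=0$ implies $\mathrm{rank}(X)\le K$.*

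Every critical point of (2) satisfies $S(y)X=0$ for some such $y$. The square loss has no comparable ceiling. For example, if all entries of $sI$ are observed and $s$ is large, its SDP solution has rank $n$.

### 3.2 Absence of Spurious Minima

**Definition 3.2.** $X$ is a *second-order point* of $R$ if $R(X+V)\ge R(X)-o(\|V\|_F^2)$ as $V\to0$.

Every local minimizer is a second-order point. For a twice differentiable function, the definition says that the gradient vanishes and the Hessian is PSD.

**Theorem 1.** *If $r\ge2K$, then for every $t$ and every second-order point $X$ of (2), the matrix $XX^\top$ solves (1).*

### 3.3 The Ceiling for Sampled Entries

In matrix completion, $\tau=(i,j)$ ranges over a set $\Omega\subseteq\{(i,j):i\le j\}$, with $Q_\tau=\frac12(e_ie_j^\top+e_je_i^\top)$ and $t_\tau=O_{ij}$. Under *random sampling*, each pair belongs to $\Omega$ independently with probability $p$. We put $d=np$.

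The following Lemma is the main probabilistic tool. Its case $P=P'=0$ is a standard Rademacher bound for the nuclear-norm ball (cf. [26]). The general case adds a projection step from the theory of $\ell_1$ subspace embeddings [27], and is used in Section 4.

**Lemma 2.** *Let $d=np\ge\log n$. Fix $\mathcal E\subseteq\{1,\dots,n\}^2$, and let $\Omega'$ contain each element of $\mathcal E$ independently with probability $q\le p$. Fix projectors $P,P'$ whose diagonal entries are at most $a$, and put*
$$\Delta^\perp=(I-P)\Delta(I-P'),\qquad\alpha=\sqrt{pa\log n}+a\log n.$$
*There is $c_0\ge1$ such that, with probability at least $1-n^{-3}$, every $\Delta\in\mathbb R^{n\times n}$ satisfies*
$$\big|\,\|\Delta\|_{1,\Omega'}-q\|\Delta\|_{1,\mathcal E}\big|\le c_0\big(\alpha\|\Delta\|_1+\sqrt d\,\|\Delta^\perp\|_*\big).\tag{4}$$

**Theorem 2.** *Consider random sampling with $d\ge\log n$, and let $\lambda\ge2c_0\sqrt d$. With probability at least $1-n^{-3}$, the following hold.*

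*(i) For every $A\succeq0$, we have $K\le4d^2/\lambda^2$. Hence, for all $O$ and all $r\ge8d^2/\lambda^2$, every second-order point of (2) gives a solution of (1).*

*(ii) If $A=0$ and $\lambda\le c_1d$, there is a symmetric $O$ with entries $\pm1$ for which no solution of (1) has rank at most $c_1d^2/\lambda^2$.*

The loss in one row has about $d$ terms, so $\lambda/d$ is the relative strength of the weight decay. The required width depends on this ratio alone. A fixed pattern with a spectral gap also has a small ceiling.

**Proposition 1.** *Let $\Omega$ be the edge set of a $d$-regular graph whose second largest adjacency eigenvalue is at most $\sigma\ge0$. If $\lambda^2>d\sigma$, then $K\le d^2/(\lambda^2-d\sigma)$.*

### 3.4 Convergence Analysis

On a nonsmooth problem, the absence of spurious minima does not by itself stop an algorithm from converging to a saddle [23]. We therefore analyze the iteration directly, for general $Q_\tau$.

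> **Algorithm 1** SDP-RL with a relaxed step.
> **Input:** $X_1\in\mathbb R^{n\times r}$ and $\theta\in(0,1]$.
> **for** $k=1,2,\dots$: compute $V_k=\arg\min_VH(V;X_k)$ and set $X_{k+1}=X_k+\theta V_k$.

The choice $\theta=1$ is the update of [1] with exact subproblem solves. The origin is a fixed point, so $X_1$ should be drawn at random.

**Theorem 3.** *Let $r>K$. For almost every $t\in\mathbb R^m$, the following holds for all but finitely many $\theta\in(0,1]$. From almost every $X_1$, the iterates of Algorithm 1 converge to a point $X_*$ such that $X_*X_*^\top$ solves (1).*

The condition on $t$ holds almost surely when the observations contain independent noise with a density. Other observations can be handled by a warm start.

**Corollary 1.** *Let $r>K$. For every $t$, there is $\epsilon>0$ with the following property. Let $t'$, $\theta$ and $X_1$ satisfy the conclusion of Theorem 3, with $\|t'-t\|_1\le\epsilon$. Run Algorithm 1 on $t'$ for sufficiently many iterations, and then continue on $t$. The iterates converge to a factor of a solution of (1) for $t$.*

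## 4 Recovery with the ℓ₁-Loss and Nonconvex Losses

**Assumption 1.** $\phi$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$, with $\phi(0)=0$ and $\phi'(0)=1$. We write $\eta=\lim_{a\to\infty}\phi'(a)$.

After scaling, this covers all the robust losses in [1]. The $\ell_1$-loss has $\eta=1$, and the leaky minimax concave penalty has $0<\eta<1$. The Geman, Laplace and log-sum penalties have $\eta=0$.

### 4.1 The Reweighted SDP

For $w\in[0,1]^m$, let $G_w(Z)=\sum_\tau w_\tau|\mathrm{tr}(Q_\tau Z)-t_\tau|+\mathrm{tr}(CZ)$. The following Proposition contains Theorem 1.

**Proposition 2.** *Let Assumption 1 hold and $r\ge2K$. Let $X$ be a second-order point of (2), and put $w_\tau=\phi'(|u_\tau(X)|)$. Then $XX^\top$ minimizes $G_w$ over all PSD matrices.*

### 4.2 Exact Recovery and the Outlier Threshold

We now consider matrix completion with $A=0$.

**Assumption 2.** The clean matrix $M\succeq0$ is fixed and has rank $r_*\ge1$. The projector $P$ onto its range satisfies
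$$\max_iP_{ii}\le\frac{\mu_0r_*}{n},\qquad\max_{i\ne j}|P_{ij}|\le\frac{\sqrt{\mu_1r_*}}{n},$$
where $\mu_0\le\mu_1$ and $\mu_0r_*\le n^{2/3}$.

These are PSD versions of the standard and joint incoherence conditions in [18]–[20]. The abstract uses $\mu=\mu_0=\mu_1$. Nothing is assumed about the nonzero eigenvalues of $M$.

**Assumption 3.** $\Omega$ is randomly sampled. Each of its entries independently belongs to $\Omega_{\rm out}$ with probability $\rho$, and to $\Omega_{\rm in}$ otherwise. On $\Omega_{\rm in}$, we observe $O_{ij}=M_{ij}+N_{ij}$. The noise $N$ and the values of $O$ on $\Omega_{\rm out}$ are arbitrary, and may depend on both sets.

**Theorem 4.** *Let Assumptions 1–3 hold and $\kappa\in(0,1]$. Suppose that*
$$d\ge\frac{c_2\,r_*(\mu_0\log n+\mu_1)}{\kappa^2},\qquad2c_0\sqrt d\le\lambda\le\frac{\kappa d}{32\sqrt{\mu_1r_*}},\qquad r\ge\frac{8d^2}{\lambda^2}.\tag{5}$$
*With probability at least $1-3n^{-3}$, the following hold.*

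*(i) If $\eta(1-\rho)-\rho\ge\kappa$, then for all noise and outlier values, every second-order point of (2) satisfies*
$$\frac1{n^2}\|XX^\top-M\|_1\le\frac8\kappa\cdot\frac{\|N\|_{1,\Omega_{\rm in}}}{pn^2}.\tag{6}$$
*When $N=0$, the second-order points are exactly the solutions of $XX^\top=M$.*

*(ii) If $\rho-\eta(1-\rho)\ge2\kappa$ and $N=0$, then for every sufficiently large $s$, some outlier values make every solution of $XX^\top=(1+s)M$ a local minimizer of (2).*

For large $c_2$, the first condition in (5) makes the interval for $\lambda$ nonempty. At its upper end, the required width is $O(\kappa^{-2}\mu_1r_*)$. We have not optimized the constants.

The two parts meet at $\rho=\eta/(1+\eta)$. For the $\ell_1$-loss this is $1/2$, which no estimator can exceed, because the outliers can be taken from a second low-rank matrix. A flatter loss lowers the worst-case fraction up to which *all* local minimizers are correct.

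## 5 Example Applications

### 5.1 PSD Matrix Completion

The synthetic model of [1] generates $M$ from a Gaussian factor, so its range is a uniformly random subspace. Put $\bar r=r_*+\log n$. With high probability, $P_{ii}=O(\bar r/n)$ for all $i$. Given $P_{ii}$, the other entries of row $i$ are uniform on a sphere of radius at most $\sqrt{P_{ii}}$. Thus, we may take $\mu_0r_*=O(\bar r)$ and $\mu_1r_*=O(\bar r\log n)$.

For $\bar r=o(n^{2/3})$ and fixed $\rho<1/2$, Theorem 4 then applies to the $\ell_1$-loss with $O(n\bar r\log n)$ samples and width $O(\bar r\log n)$. Under the conditions of Theorem 3, the limit of Algorithm 1 obeys (6). Without noise, the warm start of Corollary 1 recovers $M$ exactly.

### 5.2 Robust Matrix Factorization

For a general matrix, the usual formulation is
$$\min_{X,Y\in\mathbb R^{n\times r}}\;\sum_{(i,j)\in\Omega}\phi\big(|(XY^\top)_{ij}-O_{ij}|\big)+\lambda\big(\|X\|_F^2+\|Y\|_F^2\big).\tag{7}$$

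**Corollary 2.** *Let $M\in\mathbb R^{n\times n}$ have rank $r_*\ge1$ and thin singular value decomposition $U_1\Sigma U_2^\top$. Suppose that the squared row norms of $U_1$ and $U_2$ are at most $\mu_0r_*/n$, and that $\|U_1U_2^\top\|_\infty\le\sqrt{\mu_1r_*}/n$. Let Assumptions 1 and 3 and condition (5) hold, with sampling from all $n^2$ entries. Then Theorem 4(i) holds for (7), with $XY^\top$ in place of $XX^\top$.*

### 5.3 Robust Kernel Learning

In nonparametric kernel learning, $O_{ij}\in\{0,1\}$ records a cannot-link or must-link pair, and $A$ is a nonnegative multiple of a graph Laplacian [1]. Theorem 2(i) applies to randomly queried pairs, for every Laplacian and every pattern of flipped labels. It requires width $8d^2/\lambda^2$, whereas the usual rule $r\approx\sqrt{2m}$ gives about $\sqrt{nd}$. If the queried pairs form an expander of fixed degree and $\lambda$ is as in Proposition 1, the width does not grow with $n$.

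## 6 Conclusion

In this paper, we showed that a loss of bounded slope, combined with weight decay, bounds the rank of all critical points of a factorized SDP. For randomly sampled entries and $\lambda\gtrsim\sqrt d$, this gives global optimality for the $\ell_1$-loss at width $O(d^2/\lambda^2)$, generic global convergence of relaxed MM, and exact recovery under joint incoherence.

The convergence result is asymptotic, assumes exact subproblem solves, and covers only the $\ell_1$-loss. Bounding the number of iterations remains open. Variance unfolding and sparse PCA, for which $A$ is not PSD, are not covered.

## References

[1] Q. Yao, H. Yang, E.-L. Hu, and J. T. Kwok, "Efficient low-rank semidefinite programming with robust loss functions," arXiv:1905.04629.

[2] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Comm. Pure Appl. Math.*, 2020.

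[3] D. Cifuentes, "On the Burer–Monteiro method for general semidefinite programs," arXiv:1904.07147.

[4] R. Ge, J. D. Lee, and T. Ma, "Matrix completion has no spurious local minimum," *NeurIPS*, 2016.

[5] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems," *ICML*, 2017.

[6] J. Chen and X. Li, "Model-free nonconvex matrix completion," *JMLR*, 2019.

[7] S. Fattahi and S. Sojoudi, "Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis," *JMLR*, 2020.

[8] C. Josz and L. Lai, "Nonsmooth rank-one matrix factorization landscape," *Optim. Lett.*, 2022.

[9] Z. Cai, L. Lai, and T. Li, "Global convergence of the subgradient method for robust signal recovery," arXiv:2601.10062.

[10] J. Ma and S. Fattahi, "Can learning be explained by local optimality in robust low-rank matrix recovery?" arXiv:2302.10963.

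[11] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333.

[12] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, 2003.

[13] F. Bach, J. Mairal, and J. Ponce, "Convex sparse matrix factorizations," arXiv:0812.1869.

[14] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, 2010.

[15] I. Waldspurger and A. Waters, "Rank optimality for the Burer–Monteiro factorization," *SIAM J. Optim.*, 2020.

[16] L. O'Carroll, V. Srinivas, and A. Vijayaraghavan, "The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound," *NeurIPS*, 2022.

[17] S. Gaïffas and O. Klopp, "High dimensional matrix estimation with unknown variance of the noise," *Statist. Sinica*, 2017.

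[18] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[19] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," arXiv:1104.1041.

[20] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," arXiv:1104.0354.

[21] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

[22] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

[23] D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," arXiv:1912.07146.

[24] E. Pauwels, "The value function approach to convergence analysis in composite optimization," *Oper. Res. Lett.*, 2016.

[25] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," preprint, 2025.

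[26] R. Foygel and N. Srebro, "Concentration-based guarantees for low-rank matrix reconstruction," *COLT*, 2011.

[27] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *STOC*, 2015.

[28] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[29] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[30] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[31] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," *NeurIPS*, 2004.

[32] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, 2007.

## Appendix A: Proof

### A.1 Lemma 1

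Let $\Pi$ project onto the eigenvectors of $S(y)$ with nonpositive eigenvalues. Then
$$0\ge\mathrm{tr}(S(y)\Pi)=\mathrm{tr}(C\Pi)+y^\top\mathcal A(\Pi)\ge\mathrm{tr}(C\Pi)-\|\mathcal A(\Pi)\|_1.$$
Thus, $\mathrm{rank}(\Pi)\le K$. ∎

### A.2 Theorem 1 and Proposition 2

Theorem 1 is the case $\phi(a)=a$ of Proposition 2. Put $Z=XX^\top$. By concavity of $\phi$, every $Z'\succeq0$ satisfies
$$G(Z')-G(Z)\le G_w(Z')-G_w(Z).\tag{8}$$

**Rank of $X$.** Consider the convex function
$$\psi(V)=\sum_\tau w_\tau\big|u_\tau(X)+2\,\mathrm{tr}(V^\top Q_\tau X)\big|+2\,\mathrm{tr}(V^\top CX).$$
By (8), $R(X+V)-R(X)\le\psi(V)-\psi(0)+O(\|V\|_F^2)$. As $X$ is a second-order point, all directional derivatives of $\psi$ at $0$ are nonnegative. Hence $0\in\partial\psi(0)$, which gives $S(y)X=0$ for some $y$ with $|y_\tau|\le w_\tau\le1$. By Lemma 1, $\mathrm{rank}(X)\le K$.

**Rank of a solution.** Since $C\succ0$, the function $G_w$ has a minimizer $Z'$ on the PSD cone. Its optimality conditions give $y'\in[-1,1]^m$ with $S(y')\succeq0$ and $S(y')Z'=0$. By Lemma 1, $Z'=YY^\top$ for some $Y\in\mathbb R^{n\times K}$.

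**Descent path.** Since $r\ge2K$, there is $J\in\mathbb R^{r\times K}$ with $J^\top J=I$ and $XJ=0$. For $s\in[0,1]$, let
$$X_s=\sqrt{1-s}\,X+\sqrt s\,YJ^\top.$$
Then $X_sX_s^\top=(1-s)Z+sZ'$ and $\|X_s-X\|_F^2=O(s)$. By (8) and convexity of $G_w$,
$$-o(s)\le R(X_s)-R(X)\le s\big(G_w(Z')-G_w(Z)\big).$$
Dividing by $s$ and letting $s\to0$ gives $G_w(Z)\le G_w(Z')$. ∎

### A.3 Lemma 2

Let $\mathcal D$ be the unit ball of the norm $\alpha\|\Delta\|_1+\sqrt d\,\|\Delta^\perp\|_*$. This is a norm even if $a=0$, since then $\Delta^\perp=\Delta$. Let $\xi$ be the supremum of the left side of (4) over $\mathcal D$. By homogeneity, it suffices to bound $\xi$.

Let $W$ have independent random signs on $\Omega'$ and zeros elsewhere, and put $s=3\log n$. Symmetrization and the contraction inequality [28, Theorem 4.12], applied to the absolute value, each cost a factor of $2$. Thus,
$$\|\xi\|_{L^s}\le4\,\Big\|\sup_{\Delta\in\mathcal D}|\langle W,\Delta\rangle|\Big\|_{L^s}.$$
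The map $\mathcal P\Delta=\Delta-\Delta^\perp$ is an orthogonal projection on matrices. Therefore,
$$|\langle W,\Delta\rangle|=|\langle\mathcal PW,\Delta\rangle+\langle W,\Delta^\perp\rangle|\le\|\mathcal PW\|_\infty\|\Delta\|_1+\|W\|\,\|\Delta^\perp\|_*.$$

The entries of $W$ are independent, symmetrically distributed and bounded by $1$. Their variances sum to at most $d$ in each row and column. For such matrices, [29, Corollary 3.12], applied to the symmetric dilation, gives
$$\Pr\big(\|W\|\ge c\sqrt d+x\big)\le2ne^{-x^2/c}$$
with an absolute constant $c$. As $d\ge\log n$, the $L^s$ norm of $\|W\|$ is $O(\sqrt d)$.

Next, let $F^{kl}=\mathcal P(e_ke_l^\top)$, so that $(\mathcal PW)_{kl}=\langle W,F^{kl}\rangle$. We have
$$\|F^{kl}\|_F^2\le P_{kk}+P'_{ll}\le2a,\qquad|F^{kl}_{ij}|=|\langle F^{kl},F^{ij}\rangle|\le2a.$$
By Bernstein's inequality, $(\mathcal PW)_{kl}$ has $L^s$ norm $O(\sqrt{pas}+as)=O(\alpha)$. Taking the maximum over $n^2$ entries costs a factor $n^{2/s}\le e$.

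Hence $\|\xi\|_{L^s}=O(1)$. By Markov's inequality, $\Pr(\xi>e\|\xi\|_{L^s})\le e^{-s}=n^{-3}$. ∎

### A.4 Theorem 2

Apply Lemma 2 with $\mathcal E=\{(i,j):i\le j\}$, $q=p$ and $P=P'=0$. We work on the resulting event, on which
$$\big|\,\|\Delta\|_{1,\Omega}-p\|\Delta\|_{1,\mathcal E}\big|\le\tfrac\lambda2\|\Delta\|_*\quad\text{for all }\Delta.\tag{9}$$

**Conclusion (i).** A projector $\Pi$ of rank $k$ has $\|\Pi\|_1\le n\|\Pi\|_F=n\sqrt k$. If it satisfies the inequality in Definition 3.1, then
$$\lambda k\le\|\Pi\|_{1,\Omega}\le d\sqrt k+\lambda k/2.$$
Thus, $k\le4d^2/\lambda^2$. The rest follows from Theorem 1.

**Conclusion (ii).** Let $h=\lfloor10^{-6}d^2/\lambda^2\rfloor$. Then $h\le n$, and $h$ exceeds any prescribed constant when $c_1$ is small enough.

We count sign patterns as in [31]. By Warren's theorem [30], $s$ quadratic polynomials in $\ell\le s$ variables have at most $(16es/\ell)^\ell$ sign patterns, zeros included. Hence the matrices $YY^\top$ with $Y\in\mathbb R^{h\times k}$ have at most $(16eh/k)^{hk}$ patterns.

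Let $\Xi$ be a uniformly random symmetric $h\times h$ sign matrix. It agrees with a fixed pattern on more than three quarters of the entries above the diagonal with probability at most $\exp(-\binom h2/8)$. Also, $\|\Xi\|\le3\sqrt h$ with probability tending to one. Take $k=\lfloor c_3h\rfloor$ with $c_3$ small. By a union bound, for large $h$ there is a $\Xi$ with $\|\Xi\|\le3\sqrt h$ and
$$\sum_{a<b}|(YY^\top)_{ab}-\Xi_{ab}|\ge\frac14\binom h2\ge\frac{h^2}{16}\quad\text{for all }Y\in\mathbb R^{h\times k}.\tag{10}$$

Split $\{1,\dots,n\}$ into $h$ blocks with sizes in $[n/(2h),2n/h]$. Let $F\in\{0,1\}^{n\times h}$ be the block indicator matrix, and put $O=F\Xi F^\top$. Then $\|O\|_*\le\sqrt h\,\|O\|_F=n\sqrt h$.

Let $Z\succeq0$ have rank at most $k$. Choose one index uniformly from each block, apply (10) to that principal submatrix, and take expectations. This gives $\|Z-O\|_{1,\mathcal E}\ge n^2/64$. By (9),
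$$G(Z)\ge\frac{dn}{64}-\frac\lambda2\big(\mathrm{tr}(Z)+n\sqrt h\big)+\lambda\,\mathrm{tr}(Z)\ge\frac{dn}{64}-\lambda n\sqrt h.$$

On the other hand, $Z'=O+3\sqrt h\,FF^\top$ is PSD, and
$$\|Z'-O\|_1\le\frac{6n^2}{\sqrt h},\qquad\|Z'-O\|_*=3n\sqrt h,\qquad\mathrm{tr}(Z')\le4n\sqrt h.$$
By (9), $G(Z')\le6dn/\sqrt h+7\lambda n\sqrt h$. Since $\lambda\sqrt h\le d/1000$, we get $G(Z')<G(Z)$ for large $h$. Finally, $k\ge c_1d^2/\lambda^2$ when $c_1$ is small enough. ∎

### A.5 Proposition 1

The adjacency matrix $\Theta$ satisfies $\|\Theta\|\le d$ and $\Theta\preceq\frac dn\mathbf 1\mathbf 1^\top+\sigma I$. For a projector $\Pi$ of rank $k$, put $a_i=\sqrt{\Pi_{ii}}$ and $T_{ij}=\Pi_{ij}^2/(a_ia_j)$, with $0/0=0$. By the Schur product theorem, $T\succeq0$. Moreover, $\mathrm{tr}(T)=k$ and $\mathbf 1^\top T\mathbf 1\le\sum_{ij}\Pi_{ij}^2/a_i^2\le n$. By the Cauchy–Schwarz inequality,
$$\|\Pi\|_{1,\Omega}^2\le(a^\top\Theta a)\,\mathrm{tr}(\Theta T)\le dk\,(d+\sigma k).$$
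Thus, $\|\Pi\|_{1,\Omega}\ge\lambda k$ implies $k(\lambda^2-d\sigma)\le d^2$. ∎

### A.6 Theorem 3

For $y\in[-1,1]^m$, we have $-B\preceq S(y)\preceq B$. Use $B^{1/2}X$ as the variable, and multiply $C$ and every $Q_\tau$ by $B^{-1/2}$ on both sides. The last term of (3) becomes $\|V\|_F^2$, and $\|S(y)\|\le1$. Congruence preserves inertia, so $S(y)$ still has at most $K$ nonpositive eigenvalues.

Let $V(X)$ minimize (3), and let $E(X)$ be the minimum. Both maps are continuous and semialgebraic. By the minimax theorem,
$$E(X)=\max_{y\in[-1,1]^m}D(X,y),\qquad D(X,y)=\mathrm{tr}(X^\top S(y)X)-y^\top t-\|S(y)X\|_F^2.$$
Write $V=V(X)$ and $T=X+V$. Every maximizer $y$ satisfies
$$V=-S(y)X,\qquad y\in\partial\|\cdot\|_1\big(\mathcal A(TT^\top-VV^\top)-t\big).\tag{11}$$
The iteration map is $\Phi(X)=X+\theta V(X)$. We first prove three Lemmas.

**Lemma 3.** *For every $t$, $\theta$ and $X_1$, the values $R(X_k)$ are nonincreasing, and $X_k$ converges to a zero of $V$. Moreover, $R$ is locally constant on the zero set of $V$.*

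*Proof.* For a maximizer $y$, the matrix $\nabla_XD(X,y)=2(I-S(y))S(y)X$ is a Fréchet subgradient of $E$ at $X$. Its norm is at most $4\|V(X)\|_F$. We apply the Łojasiewicz inequality for continuous semialgebraic functions [32, Theorem 3.1]. Each zero $\bar X$ of $V$ then has a neighborhood on which
$$|E(X)-E(\bar X)|^\beta\le c\,\|V(X)\|_F\tag{12}$$
for some $c>0$ and $\beta\in[1/2,1)$. Since $E=R$ on the zero set of $V$, the last claim follows.

Put $g_k=R(X_k)-E(X_k)$. Strong convexity of (3) gives $g_k\ge\|V_k\|_F^2$. Convexity and majorization give
$$R(X_{k+1})\le H(\theta V_k;X_k)\le R(X_k)-\theta g_k.$$
As $R$ is coercive and nonnegative, the iterates are bounded, $g_k\to0$, and $R(X_k)$ decreases to some $v$. Every limit point $\bar X$ has $V(\bar X)=0$ and $E(\bar X)=v$. By compactness, (12) holds at $X_k$ for all large $k$, with common $c$ and $\beta$.

Let $e_k=R(X_k)-v$. For large $k$,
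$$e_k^\beta\le g_k^\beta+|E(X_k)-v|^\beta\le(1+c)\sqrt{g_k}.$$
If $e_k=0$, the iteration has stopped. Otherwise,
$$\|V_k\|_F\le\sqrt{g_k}\le\frac{(1+c)g_k}{e_k^\beta}\le\frac{1+c}{\theta(1-\beta)}\big(e_k^{1-\beta}-e_{k+1}^{1-\beta}\big).$$
Thus, $\sum_k\|V_k\|_F<\infty$, and the iterates converge. ∎

Call $t$ *regular* if, for every $X$, the matrices $Q_\tau X$ with $u_\tau(X)=0$ are linearly independent. Apply Sard's theorem to $X\mapsto(\mathrm{tr}(X^\top Q_\tau X))_{\tau\in\mathcal I}$ for each nonempty $\mathcal I\subseteq\{1,\dots,m\}$. This shows that almost every $t$ is regular.

**Lemma 4.** *Let $t$ be regular and $V(X_*)=0$. Near $X_*$, the maximizer $y(X)$ is unique and Lipschitz. Put $\Gamma(X)=I-\theta S(y(X))$ and $\Lambda=\|\Gamma(X_*)\|$. For every $\epsilon>0$, the map $\Phi(X)=\Gamma(X)X$ is $(\Lambda+\epsilon)$-Lipschitz in the Frobenius norm on some ball around $X_*$.*

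*Proof.* Let $\mathcal I=\{\tau:u_\tau(X_*)=0\}$. Near $X_*$, (11) and continuity force $y_\tau=\mathrm{sign}(u_\tau(X_*))$ for $\tau\notin\mathcal I$. By regularity, $D(X,\cdot)$ is uniformly strongly concave in the remaining coordinates, and its gradient is Lipschitz in $X$. Its maximizer over the cube is therefore unique and Lipschitz. The maps $V$ and $T$ are then Lipschitz as well.

Take $X,X'$ within distance $\varrho$ of $X_*$, and put $\delta=X'-X$. Write $S=S(y(X))$, and use primes for quantities at $X'$. Monotonicity of the subdifferential in (11) gives
$$\langle(S'-S)(T'+T),\,T'-T\rangle\ge\langle S'-S,\,V'V'^\top-VV^\top\rangle.$$
The matrices $V$, $V'$ and $T'+T-2X'$ are $O(\varrho)$. The differences $S'-S$, $V'-V$ and $T'-T$ are $O(\|\delta\|_F)$. Hence,
$$\langle(S'-S)X',\,T'-T\rangle\ge-O(\varrho)\|\delta\|_F^2.$$
Since $T'-T=(I-S)\delta-(S'-S)X'$, it follows that
$$\|T'-T\|_F^2\le\|I-S\|\,\|\delta\|_F\,\|T'-T\|_F+O(\varrho)\|\delta\|_F^2.$$
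Let $S_*=S(y(X_*))$. As $S_*\preceq I$, the Lipschitz constant of $T$ on this ball is at most $1-\lambda_{\min}(S_*)+O(\sqrt\varrho)$. Finally, $\Phi(X)=(1-\theta)X+\theta T$ and $\Lambda=1-\theta\lambda_{\min}(S_*)$. ∎

The next Lemma is where the rank ceiling enters. It finds a combination of columns that decays geometrically along the trajectory. A perturbation of that combination then grows at nearly the largest rate allowed by Lemma 4, so the other columns cannot cancel it.

**Lemma 5.** *Let $t$ be regular and $r>K$. Suppose that $X_k\to X_*$ and $S_*\not\succeq0$. There are a ball $\mathcal U$ around $X_*$ and a nonempty open cone $\mathcal C$ such that, for all large $j$, no trajectory starting in $X_j+\mathcal C$ stays in $\mathcal U$.*

*Proof.* The matrix $\Gamma_*=\Gamma(X_*)$ is PSD, and $\Lambda>1$. For a projector $\Pi$, put $f_\Pi(x)=\|\Pi x\|-\|(I-\Pi)x\|$. This function is $2$-Lipschitz.

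Suppose that $\Pi$ is the spectral projector of $\Gamma_*$ for the eigenvalues at least $b$, and that all other eigenvalues are at most $b-4\epsilon$. Whenever $\|\Gamma-\Gamma_*\|\le\epsilon$,
$$f_\Pi(\Gamma x)\ge b\|\Pi x\|-(b-4\epsilon)\|(I-\Pi)x\|-2\epsilon\|x\|\ge(b-2\epsilon)f_\Pi(x).\tag{13}$$

**Part 1) A decaying combination.** Let $\Pi_0$ be the projector for the eigenvalues at least $1$. Its rank is at most $K$. Choose $g\in(0,1/4]$ so that the other eigenvalues are at most $1-4g$. Choose $k_0$ so that $\|\Gamma(X_k)-\Gamma_*\|\le g$ for $k\ge k_0$.

Since $r>K$, for each $l\ge k_0$ there is a unit vector $z_l$ with $\Pi_0X_lz_l=0$. By (13), positivity of $f_{\Pi_0}(X_kz_l)$ persists as $k$ increases. Thus, $f_{\Pi_0}(X_kz_l)\le0$ for $k_0\le k\le l$.

Let $z$ be a limit point of the $z_l$, and put $x_k=X_kz$. For all $k\ge k_0$, we have $f_{\Pi_0}(x_k)\le0$, and so $\|x_k\|\le2\|(I-\Pi_0)x_k\|$. Consequently,
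$$\|(I-\Pi_0)x_{k+1}\|\le(1-4g)\|(I-\Pi_0)x_k\|+g\|x_k\|\le(1-2g)\|(I-\Pi_0)x_k\|.$$
Hence $\|X_kz\|=O(q^k)$, where $q=1-2g<1$.

**Part 2) Growth of perturbations.** Let $\Pi_1$ be the projector for the eigenvalue $\Lambda$, and write $f=f_{\Pi_1}$. Choose $\epsilon>0$ so that the other eigenvalues are at most $\Lambda-4\epsilon$ and
$$\Lambda-2\epsilon>\max\{1,\;q(\Lambda+\epsilon)\}.$$
By Lemma 4, there is a ball $\mathcal U$ on which $\Gamma$ is Lipschitz, $\|\Gamma(X)-\Gamma_*\|\le\epsilon$, and $\Phi$ is $(\Lambda+\epsilon)$-Lipschitz.

Let $j$ be so large that $X_k\in\mathcal U$ for all $k\ge j$. Suppose that another trajectory $(X'_k)_{k\ge j}$ stays in $\mathcal U$, and put $\delta_k=X'_k-X_k$. Then $\|\delta_k\|_F\le(\Lambda+\epsilon)^{k-j}\|\delta_j\|_F$, and
$$\delta_{k+1}z=\Gamma(X'_k)\,\delta_kz+\big(\Gamma(X'_k)-\Gamma(X_k)\big)X_kz.$$
By (13) and Part 1),
$$f(\delta_{k+1}z)\ge(\Lambda-2\epsilon)f(\delta_kz)-Lq^k(\Lambda+\epsilon)^{k-j}\|\delta_j\|_F,$$
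where $L$ depends on neither $j$ nor the second trajectory. Summing a geometric series gives, for another such constant $L'$,
$$f(\delta_kz)\ge(\Lambda-2\epsilon)^{k-j}\big(f(\delta_jz)-L'q^j\|\delta_j\|_F\big).$$

Let $\mathcal C=\{\delta:f(\delta z)>\|\delta\|_F/2\}$. This cone is open, and it contains $vz^\top$ for any unit $v$ in the range of $\Pi_1$. If $L'q^j\le1/4$ and $\delta_j\in\mathcal C$, then $f(\delta_kz)\to\infty$. This is impossible for two trajectories in $\mathcal U$. ∎

*Proof of Theorem 3.* Fix a regular $t$. We first show that, for all but finitely many $\theta$, preimages of null sets under $\Phi$ are null.

Being semialgebraic, $V$ is analytic on an open set of full measure with finitely many connected components. Choose one point in each component. At each of these points, $\det(I+\theta\nabla V)$ is a polynomial in $\theta$ with value $1$ at $\theta=0$. Exclude the finitely many roots. The Jacobian determinant of $\Phi$ is then analytic and not identically zero on each component. Hence $\Phi$ is a local diffeomorphism on an open set of full measure, which proves the claim.

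For a closed ball $\mathcal B$ with rational center and radius, let $\mathcal W_{\mathcal B}$ be the closed set of points whose trajectory stays in $\mathcal B$. Let $\mathcal N_{\mathcal B}$ consist of those points of $\mathcal W_{\mathcal B}$ that are not density points of it. By Lebesgue's density theorem, $\mathcal N_{\mathcal B}$ is null. The countable union $\mathcal N=\bigcup_{\mathcal B}\bigcup_{j\ge0}\Phi^{-j}(\mathcal N_{\mathcal B})$ is therefore null.

By Lemma 3, $X_k\to X_*$ with $V(X_*)=0$. Suppose that $S_*\not\succeq0$. Take $\mathcal U$ and $\mathcal C$ from Lemma 5, and choose $\mathcal B\subseteq\mathcal U$ with $X_*$ in its interior. For large $j$, the point $X_j$ lies in $\mathcal W_{\mathcal B}$, while the open cone $X_j+\mathcal C$ misses $\mathcal W_{\mathcal B}$. Thus, $X_j\in\mathcal N_{\mathcal B}$ and $X_1\in\mathcal N$.

For $X_1\notin\mathcal N$, we therefore have $S_*\succeq0$. By (11), also $S_*X_*=0$ and $y(X_*)\in\partial\|\cdot\|_1(u(X_*))$. These are the optimality conditions of the convex problem (1). ∎

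### A.7 Corollary 1

By Appendix A.2, problem (1) has a solution of rank at most $K$. Hence $R^*=\min R$ is also the minimum of (1).

The zeros of $V$ with $R\le R^*+1$ form a compact set. By Lemma 3, $R$ takes finitely many values on it. Choose $\epsilon\le1/3$ so that none of these values lies in $(R^*,R^*+3\epsilon]$.

The objectives for $t$ and $t'$ differ by at most $\epsilon$ everywhere. Thus, all sufficiently late iterates of the first run have $R\le R^*+3\epsilon$. By Lemma 3, the second run converges to a zero of $V$ with value at most $R^*+3\epsilon$. This value must be $R^*$. ∎

### A.8 Theorem 4

Apply Lemma 2 to $\Omega_{\rm in}$ and to $\Omega_{\rm out}$, with $\mathcal E=\{(i,j):i\le j\}$, $P'=P$ and $a=\mu_0r_*/n$. We work on these two events and the event of Theorem 2. Together, they have probability at least $1-3n^{-3}$.

**Lemma 6.** *Let $b_1,b_2\in[-1,1]$ satisfy $b_1(1-\rho)+b_2\rho\ge\kappa$. Every symmetric $\Delta$ with $\Delta^\perp\succeq0$ satisfies*
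$$b_1\|\Delta\|_{1,\Omega_{\rm in}}+b_2\|\Delta\|_{1,\Omega_{\rm out}}+\lambda\,\mathrm{tr}(\Delta)\ge\frac{\kappa p}4\|\Delta\|_1.$$

*Proof.* By (5), $a\log n/p\le\kappa^2/c_2$. For large $c_2$, this gives $2c_0\alpha\le\kappa p/8$. We also have $\|\Delta\|_{1,\mathcal E}\ge\|\Delta\|_1/2$ and $2c_0\sqrt d\le\lambda$. From (4),
$$b_1\|\Delta\|_{1,\Omega_{\rm in}}+b_2\|\Delta\|_{1,\Omega_{\rm out}}\ge\frac{3\kappa p}8\|\Delta\|_1-\lambda\|\Delta^\perp\|_*.\tag{14}$$

Let $P_d$ be the diagonal part of $P$, and let $\mathcal P$ be as in Appendix A.3. Then
$$\mathrm{tr}(\Delta)=\mathrm{tr}(\Delta^\perp)+\langle P-P_d,\Delta\rangle+\langle\mathcal PP_d,\Delta\rangle+\langle P_d,\Delta^\perp\rangle.$$
The first term equals $\|\Delta^\perp\|_*$, and the last is nonnegative. In $\mathcal PP_d=PP_d+P_dP-PP_dP$, each of the three matrices has entries of size at most $a^2$. By Assumption 2, $a^2\le\sqrt{\mu_1r_*}/n$. Hence,
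$$\mathrm{tr}(\Delta)\ge\|\Delta^\perp\|_*-\frac{4\sqrt{\mu_1r_*}}n\|\Delta\|_1.\tag{15}$$
By (5), $4\lambda\sqrt{\mu_1r_*}/n\le\kappa p/8$. Adding $\lambda$ times (15) to (14) proves the Lemma. ∎

**Conclusion (i).** Let $X$ be a second-order point, and put $\Delta=XX^\top-M$. Then $\Delta^\perp=(I-P)XX^\top(I-P)\succeq0$. By Theorem 2(i), $r\ge2K$. Proposition 2 therefore gives $G_w(XX^\top)\le G_w(M)$, with all weights in $[\eta,1]$.

In the difference $G_w(XX^\top)-G_w(M)$, an entry of $\Omega_{\rm in}$ contributes
$$w_{ij}\big(|\Delta_{ij}-N_{ij}|-|N_{ij}|\big)\ge\eta|\Delta_{ij}|-2|N_{ij}|.$$
An entry of $\Omega_{\rm out}$ contributes at least $-|\Delta_{ij}|$. Thus,
$$2\|N\|_{1,\Omega_{\rm in}}\ge\eta\|\Delta\|_{1,\Omega_{\rm in}}-\|\Delta\|_{1,\Omega_{\rm out}}+\lambda\,\mathrm{tr}(\Delta).\tag{16}$$
Lemma 6 with $(b_1,b_2)=(\eta,-1)$ gives (6).

If $N=0$, every second-order point is a factor of $M$. A global minimizer exists, so it is such a factor. All factors of $M$ have the same objective value, and hence all are global minimizers.

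**Conclusion (ii).** Let $\eta'=\min\{1,\eta+\kappa\}$. Take $s>0$ so large that $\phi'(s|M_{ij}|)\le\eta'$ whenever $M_{ij}\ne0$. Put $M'=(1+s)M$, and let $O=M'$ on $\Omega_{\rm out}$.

At $M'$, the outliers are fitted exactly. Each inlier either is fitted exactly or has slope at most $\eta'$. For $M'+\Delta\succeq0$ and $\Delta\to0$, we therefore have
$$G(M'+\Delta)-G(M')\ge\|\Delta\|_{1,\Omega_{\rm out}}-\eta'\|\Delta\|_{1,\Omega_{\rm in}}+\lambda\,\mathrm{tr}(\Delta)-o(\|\Delta\|_1).$$
Here, $\Delta^\perp\succeq0$ and $\rho-\eta'(1-\rho)\ge\kappa$. By Lemma 6 with $(b_1,b_2)=(-\eta',1)$, the right side is positive for small $\Delta\ne0$. Thus, $M'$ is a local minimizer of (1), and each of its factors is a local minimizer of (2). ∎

### A.9 Corollary 2

Stack $X$ and $Y$ into $\bar X\in\mathbb R^{2n\times r}$. Then (7) is an instance of (2) with $A=0$, in which only the upper right block is observed. We use Lemma 2 with $\mathcal E=\{1,\dots,n\}^2$.

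The upper right block of a rank-$k$ projector has $\ell_1$ norm at most $n\sqrt k$ and nuclear norm at most $k$. As in Appendix A.4, $K\le4d^2/\lambda^2$.

Let $\bar M$ be the Gram matrix of the stacked factors $U_1\Sigma^{1/2}$ and $U_2\Sigma^{1/2}$. Its upper right block is $M$, and its trace is $2\|M\|_*$. At a second-order point, Proposition 2 gives $G_w(\bar X\bar X^\top)\le G_w(\bar M)$. Thus, (16) holds for $\Delta=XY^\top-M$, with $\|\bar X\|_F^2-2\|M\|_*$ in place of $\mathrm{tr}(\Delta)$.

Take $P=U_1U_1^\top$ and $P'=U_2U_2^\top$. Inequality (14) holds with the same proof. Since $\|\bar X\|_F^2\ge2\|XY^\top\|_*$, the subgradient inequality for the nuclear norm gives
$$\|\bar X\|_F^2-2\|M\|_*\ge2\|\Delta^\perp\|_*+2\langle U_1U_2^\top,\Delta\rangle\ge\|\Delta^\perp\|_*-\frac{2\sqrt{\mu_1r_*}}n\|\Delta\|_1.$$
This replaces (15), and the rest of the proof of Theorem 4(i) is unchanged. ∎
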